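# Shape differentiability of the null control cost for the heat equation requires analytic deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least energy needed to steer the heat equation to zero as a function of the domain. This is an equality constrained optimal value function for which the usual constraint qualification fails. For a slab or a box of depth $L$ in dimension $d\ge 2$, controlled through one face, we show that shape differentiability depends on the analyticity of the deformation of the opposite wall. If its radius of analyticity exceeds $L$, the derivative exists for every initial state and is given by a Hadamard formula. Conversely, a finite right derivative for a single nonzero initial state forces the deformation to be real analytic, and differentiability for all initial states forces the radius to be at least $(\sqrt2-1)L/2$. The controlled face may be deformed in any smooth way. Along every smooth localised deformation of the wall the right derivative is $+\infty$, although the Hadamard formula returns a finite number.

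## 1 Introduction

Consider a Hilbert space $U$, a family of closed affine subspaces $E(t)\subset U$, and the optimal value function
$$g(t):=\min_{v\in E(t)}\|v\|_U^2. \tag{1.1}$$
We are interested in the case where $E(t)$ is the set of controls steering the heat equation from a given state to zero on
$$\Omega_t:=\{(x,y)\in\mathbf R\times\mathbf T:\ th(y)<x<L+t\ell(y)\},\qquad \mathbf T:=(\mathbf R/2\pi\mathbf Z)^{d-1}. \tag{1.2}$$
The control is the heat flux through the upper face. The lower face, called the wall, is kept at temperature zero.

Write $\operatorname{rad}(h)$ for the radius of analyticity of $h$. Our main result, Theorem 3.3, contains the implications
$$\operatorname{rad}(h)>L\ \Longrightarrow\ g'(0)\text{ exists for all initial states}\ \Longrightarrow\ \operatorname{rad}(h)\ge\tfrac{\sqrt2-1}{2}L, \tag{1.3}$$
for every smooth $\ell$. The admissible directions are thus determined up to an absolute factor in the radius. They form a dense set which contains no nonzero $h$ of small support. This happens although the problem is linear-quadratic, the minimiser is unique, and the transported equation depends analytically on $t$.

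Derivatives of value functions are classically obtained under a constraint qualification. For equality constraints this means that the linearised constraint is onto; see [2], and [1] for a recent nonsmooth version. Sturm [17] gave conditions of another type by combining the averaged adjoint method [3] with the approach of Ito, Kunisch and Peichl [10]. His Hypothesis (H4) asks for a feasible path at distance $o(t^{1/2})$ from the minimiser, and he proposes optimal control as a field of application. In both of his examples the linearised constraint is still onto. For a terminal constraint on the heat equation its range is not even closed, and the adjoint state can be very singular at the final time [16]. We show that here the existence of an $o(t^{1/2})$ path is necessary as well as sufficient for the Lagrangian formula, and we relate its existence to analyticity.

Shape derivatives of control costs have been computed with respect to the control region, by Münch [15] for exact controls of the wave equation and by Kalise, Kunisch and Sturm [11] for diffusion problems without terminal constraint. Controls which make a tracking functional insensitive to the domain are studied in [5]. Holomorphic coefficients appear as a sufficient condition in the perturbation theory of reachable spaces [4, 6]. We know of no earlier proof of a shape derivative for the parabolic null control cost in dimension $d\geq2$, and of no earlier result in which its differentiability forces analyticity.

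We describe null controls through their heat flux at the wall, as in the flatness approach [14], and analyse the unperturbed optimum by the moment method [7]. The new point concerns the Fourier mode $k$ of the deformation. It acts as a source in the $k$-th transverse mode of the state, and a contour integral shows that removing this source by the final time amplifies it by $e^{(\sqrt2-1)L|k|}$, up to subexponential factors.

### Notation

The torus carries its normalised measure, $\|\cdot\|$ is the norm of $L^2(\mathbf T)$, and $f_k:=\int f e^{-ik\cdot y}dy$. We set
$$\operatorname{rad}(f):=\liminf_{|k|\to\infty}\frac{-\log|f_k|}{|k|}.$$
If positive, this is the supremum of all $\sigma$ such that $f$ extends holomorphically to $\{|\operatorname{Im}y|<\sigma\}$.

Time is denoted by $s$. From Section 3 on, $U:=L^2((-\infty,T)\times\mathbf T)$, and its elements are extended by zero to $s>T$. The transform
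$$\hat v(\lambda):=\int_{-\infty}^Te^{-\lambda(T-s)}v(s)\,ds$$
identifies the complexification of $U$ with the $L^2(\mathbf T)$-valued Hardy space $\mathcal H^2$ of $\mathbf C_+=\{\operatorname{Re}\lambda>0\}$. It satisfies $\|\hat v(\lambda)\|\le\|v\|_U/\sqrt{2\operatorname{Re}\lambda}$. We refer to [9] for Hardy spaces.

Square roots are principal, and $\mu_k:=\sqrt{|k|^2-\lambda}$. For $\operatorname{Re}\lambda\ge0$,
$$\max\{\operatorname{Re}\mu_k,\operatorname{Re}\sqrt\lambda\}\le\operatorname{Re}\sqrt{|k|^2+\lambda}\le|k|+\operatorname{Re}\sqrt\lambda,\qquad|\mu_k|\le|k|+2\operatorname{Re}\sqrt\lambda. \tag{1.4}$$
On $i\mathbf R$ we have $\operatorname{Re}\mu_k=\operatorname{Re}\sqrt{|k|^2+\lambda}$. We also use that $|\cosh z|$ is comparable to $e^{\operatorname{Re}z}$ for $|\arg z|\le\pi/4$.

The parameter $t$ is small and of either sign. Constants $c,C>0$ may depend on the data, but not on $t$, $k$ or $\lambda$.

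## 2 An expansion theorem via regularised adjoints

In this section $U$ is any real Hilbert space and the $E(t)$ are nonempty closed affine subspaces. Let $v^t$ be the minimiser in (1.1) and put
$$a(t):=\operatorname{dist}(v^0,E(t)).$$

**Theorem 2.1.** *Let $m_\delta\in U$ and $D_\delta,\eta_\delta\in\mathbf R$ be given for $\delta>0$, with $D_\delta\to D\in\mathbf R$ and $\eta_\delta\to0$ as $\delta\searrow0$. Assume that*

**(H0)** *$g$ is bounded near $0$.*

*Assume also that for every $\delta>0$ and every bounded selection $w^t\in E(t)$, with $\varrho_t:=|t|+\|w^t-v^0\|_U^2$,*

**(H1)** *$2\langle m_\delta,w^t-v^0\rangle=tD_\delta+o(\varrho_t)$ as $t\to0$;*

**(H2)** *$|\langle v^0-m_\delta,w^t-v^0\rangle|\le\eta_\delta\varrho_t$ for small $t$.*

*Then*
$$g(t)=g(0)+tD+a(t)^2+o\big(|t|+a(t)^2\big). \tag{2.1}$$
*In particular, $g$ has right derivative $D$ at $0$ if and only if $a(t)=o(t^{1/2})$ as $t\searrow0$. It is differentiable at $0$ if and only if $a(t)=o(|t|^{1/2})$ as $t\to0$.*

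**Remark 2.2.** The condition $a(t)=o(t^{1/2})$ is the path condition in [17, (H4)]. The term $a(t)^2$ plays the role of the extra term in [3]. In the application, $m_\delta$ is the trace of a regularised adjoint state.

*Proof.* Expand $\|w^t\|_U^2$ around $v^0$, use (H1) and (H2), and let first $t$ and then $\delta$ tend to zero. This gives
$$\|w^t\|_U^2=g(0)+tD+\|w^t-v^0\|_U^2+o(\varrho_t).$$
By (H0), both $v^t$ and the projection of $v^0$ onto $E(t)$ are bounded selections. The projection yields the upper bound in (2.1). The choice $w^t=v^t$ yields the lower bound, since $\|v^t-v^0\|_U\ge a(t)$. For the last assertion, add (2.1) at $t$ and at $-t$. ∎

## 3 Application to null control of the heat equation

### 3.1 Problem formulation

**Assumption 3.1.** Let $d\ge2$ and $L,T>0$. The functions $h,\ell\in C^\infty(\mathbf T)$ and $u_{\rm in}\in H^1(\mathbf R\times\mathbf T)$ are real, and $u_{\rm in}\not\equiv0$ on $\Omega_0$.

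Let $\Gamma_t$ be the wall and $\Sigma_t$ the upper face of (1.2). Functions on them are regarded as functions of $y$ and integrated against $dy$. On a graph $x=f(y)$ we write $\partial_\perp:=\partial_x-\nabla f\cdot\nabla_y$. Using the unit normal and the surface measure instead would change $g$ by $O(t^2)$.

For $v\in U$ let $S_tv\in L^2(\mathbf R;H^1(\Omega_t))$ be the weak solution of
$$\partial_su=\Delta u\ \text{ in }\Omega_t,\qquad u=0\ \text{ on }\Gamma_t,\qquad\partial_\perp u=v\ \text{ on }\Sigma_t, \tag{3.1}$$
and let $e^{s\Delta_t}$ be the semigroup for $v=0$. The *state* of $v$ is $u:=S_tv+1_{s\ge0}\,e^{s\Delta_t}u_{\rm in}$. We study (1.1) with
$$E(t):=\{v\in U:\ v=0\text{ for }s<0,\ u(T)=0\}.$$
The map $\Phi_t(x,y):=\big(x+t(1-x/L)h(y)+t(x/L)\ell(y),\,y\big)$ sends $\Omega_0$ onto $\Omega_t$. We recall two standard facts.

**Lemma 3.2.**

(i) *For every $\delta>0$, every $f\in L^2(\Omega_t)$ can be steered to zero in time $\delta$ by a control of norm at most $C_\delta\|f\|_{L^2}$, uniformly in $t$.*

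(ii) *If $u$ is the state of $v$ on $\Omega_t$ and $\tilde u$ is the state of $\tilde v$ on $\Omega_0$, then*
$$\|u\circ\Phi_t-\tilde u\|_{L^2(H^1)\cap L^\infty(L^2)}\le C\|v-\tilde v\|_U+C|t|(1+\|\tilde v\|_U).$$

*Proof.* (i) We use the theorem of Fursikov and Imanuvilov [8, Chap. I]. A uniformly parabolic Dirichlet problem with smooth coefficients on a smooth bounded domain is null controllable from any open subset in any time. The cost is uniform for coefficients that are uniformly elliptic and bounded in $C^2$.

We apply this on $\{th<x<L+2\}$, which is uniformly diffeomorphic to a fixed domain of $\mathbf R^d$, with a control supported in $\{x>L+1\}$. Let $f$ evolve freely on $\Omega_t$ for time $\delta/2$, extend the result to an $H^1_0$ function on the larger domain, and steer it to zero. The solution is bounded in $L^2(H^2)$, and its flux through $\Sigma_t$ is the required control.

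(ii) The coefficients of the equation transported by $\Phi_t$ differ from those at $t=0$ by $O(t)$ in $C^1$. Also $\|u_{\rm in}\circ\Phi_t-u_{\rm in}\|_{L^2(\Omega_0)}\le C|t|$. The claim is then the energy estimate for the difference. ∎

The eigenpairs of $-\Delta_0$ are
$$\lambda_{kj}=|k|^2+\omega_j^2,\qquad\psi_{kj}=\cos(\omega_j(L-x))e^{ik\cdot y},\qquad\omega_j=(j-\tfrac12)\pi/L,\quad j\ge1.$$
Green's formula gives
$$\langle(S_0v)(T),\psi_{kj}\rangle=\hat v_k(\lambda_{kj}). \tag{3.2}$$
Hence $v^0$ is a limit in $L^2((0,T)\times\mathbf T)$ of traces at $x=L$ of finite combinations of the functions $e^{-\lambda_{kj}(T-s)}\psi_{kj}$. By the observability inequality dual to Lemma 3.2(i), these combinations converge for each $s<T$. Their limit is the *adjoint state*
$$p^0(s)=\sum_{k,j}p_{kj}e^{-\lambda_{kj}(T-s)}\psi_{kj},\qquad s<T.$$
Its trace $m:=p^0|_{x=L}$ belongs to $U$ and equals $v^0$ on $(0,T)$. Each $m_k$ lies in the closed span of the $e^{-\lambda_{kj}(T-s)}$.

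The shifted adjoint $p_\delta(s):=p^0(s-\delta)$ is smooth on $(-\infty,T]\times\mathbf R\times\mathbf T$. With $u^0$ the state of $v^0$, put
$$\begin{aligned}D_\delta:={}&2\int_0^T\!\!\int_{\Gamma_0}h\,\partial_xu^0\,\partial_xp_\delta\\&+2\int_0^T\!\!\int_{\Sigma_0}u^0\big(\ell\,\partial_x^2p_\delta-\nabla\ell\cdot\nabla_yp_\delta\big)-2\int_{\Sigma_0}\ell\,u_{\rm in}\,p_\delta(0).\end{aligned} \tag{3.3}$$
Here $\partial_xu^0|_{\Gamma_0}\in L^1(0,T;L^2(\mathbf T))$ by parabolic smoothing. For $\delta=0$, (3.3) is the formal derivative of the Lagrangian.

**Theorem 3.3.** *Let Assumption 3.1 hold and put $\sigma_0:=(\sqrt2-1)L$.*

(a) *The limit $D:=\lim_{\delta\searrow0}D_\delta$ exists and is finite, and the expansion (2.1) holds.*

(b) *If $\operatorname{rad}(h)>L$, then $g$ is differentiable at $0$ and $g'(0)=D$.*

(c) *There is an entire periodic function $b\not\equiv0$, independent of $h$ and $\ell$, with the following property. If $g(t)-g(0)\le Ct^\alpha$ for some $\alpha\in(0,1]$ and all small $t>0$, then $h$ is real analytic and*
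$$\operatorname{rad}(bh)\ge\alpha\sigma_0/2.$$
*If $u_{\rm in}$ does not depend on $y$, then $b$ is constant.*

(d) *If $h\not\equiv0$ vanishes on a nonempty open set, then for every $\alpha>0$*
$$\lim_{t\to0}\frac{g(t)-g(0)}{|t|^\alpha}=+\infty.$$

**Remark 3.4.**

- Part (b), and part (c) with $\alpha=1$, give (1.3).
- By (d), every localised bump or dent of the wall with sufficiently small amplitude raises the cost, whatever the sign of $D$.
- Suppose that $h$ and $\ell$ are even and $u_{\rm in}$ is odd in each $y_i$. The minimisers are then odd as well. So the theorem also covers the box $(0,L)\times(0,\pi)^{d-1}$ with Dirichlet conditions on the lateral faces.

Part (a) is proved in this section, and parts (b)–(d) in Section 4.

### 3.2 Analysis of the unperturbed problem

It is convenient to work with controls that lead from rest to rest:
$$N(t):=\{n\in U:\ (S_tn)(T)=0\}.$$
By (3.2), $n\in N(0)$ if and only if each $\hat n_k$ is divisible by the Blaschke product
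$$\Theta_k(\lambda):=\prod_j\frac{\lambda_{kj}-\lambda}{\lambda_{kj}+\lambda}=\frac{\cosh(L\mu_k)}{\cosh\big(L\sqrt{|k|^2+\lambda}\big)}.$$

**Lemma 3.5.** *There are numbers $c_{kj}$, not all zero, with $|c_{kj}|\le Ce^{-3T\lambda_{kj}/4}$, such that*
$$\hat n^0_k:=\Theta_kW_k,\qquad W_k(\lambda):=\sum_jc_{kj}\int_0^{T/4}e^{(\lambda_{kj}-\lambda)r}dr,$$
*defines an element $n^0\in N(0)$ equal to $v^0$ on $(3T/4,T)$. Moreover, $|W_k|$ on $\overline{\mathbf C_+}$ and $|\hat m_k|$ on $i\mathbf R$ are bounded by $Ce^{-T|k|^2/2}/(1+|\lambda|)$.*

*Proof.* We have $\hat v^0_k(\lambda_{kj})=-e^{-T\lambda_{kj}}\langle u_{\rm in},\psi_{kj}\rangle$, and $m-v^0$ is supported in $\{s\le0\}$. Therefore $m\neq0$ and $|\hat m_k(\lambda_{kj})|\le Ce^{-T\lambda_{kj}}$.

Put $c_{kj}:=\hat m_k(\lambda_{kj})/\Theta_k'(\lambda_{kj})$. The bound on $c_{kj}$ follows from
$$|\Theta_k'(\lambda_{kj})|^{-1}=\frac{2\omega_j}{L}\cosh\Big(L\sqrt{|k|^2+\lambda_{kj}}\Big).$$
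We claim that
$$\hat m_k=\sum_jc_{kj}\frac{\Theta_k}{\lambda-\lambda_{kj}}.$$
Indeed, both sides are orthogonal to the multiples of $\Theta_k$ in the scalar Hardy space, and they agree at all zeros of $\Theta_k$. In particular the $c_{kj}$ do not all vanish. Subtracting $\hat n^0_k$ gives
$$\hat m_k-\hat n_k^0=e^{-\lambda T/4}\sum_jc_{kj}e^{\lambda_{kj}T/4}\frac{\Theta_k}{\lambda-\lambda_{kj}},$$
so $m=n^0$ on $(3T/4,T)$. The two estimates follow from these formulas, since the integral in $W_k$ is at most $Ce^{\lambda_{kj}T/4}/(1+|\lambda|)$ in modulus. ∎

Let $\phi^0:=\partial_xS_0n^0|_{\Gamma_0}$ be the wall flux of $n^0$, and let $q^0:=e^{L\sqrt\lambda}\hat\phi^0$. Separation of variables gives $\hat n^0_k=\cosh(L\mu_k)\hat\phi^0_k$. Hence on $\overline{\mathbf C_+}$
$$q^0_k=\frac{e^{L\sqrt\lambda}\,W_k}{\cosh\big(L\sqrt{|k|^2+\lambda}\big)},\qquad|q_k^0|\le\frac{Ce^{-T|k|^2/2}}{1+|\lambda|}. \tag{3.4}$$

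### 3.3 Analysis of the perturbed problems

We first reduce the study of $E(t)$ to that of $N(t)$.

**Lemma 3.6.** *There are $z^t\in U$ with $\|z^t\|_U\le C|t|$ such that*
$$v\in E(t)\ \Longrightarrow\ n^0+(v-v^0)-z^t\in N(t).$$
*Conversely, $a(t)\le C\operatorname{dist}(n^0,N(t))+C|t|$.*

*Proof.* The control $v^0-n^0$ vanishes on $(3T/4,T)$, and its state on $\Omega_0$ vanishes at time $T$. As the semigroup is injective, this state already vanishes at time $3T/4$. By Lemma 3.2(ii), the state of the same control on $\Omega_t$ is $O(t)$ at time $3T/4$. Let $z^t$ steer it to zero during $(3T/4,T)$. Then $v^0-n^0+z^t$ satisfies the terminal condition on $\Omega_t$, which proves the first claim.

If $n\in N(t)$, then $v^0+(n-n^0)+z^t$ also satisfies the terminal condition. Its part in $\{s<0\}$ produces at $s=0$ a function $f$ of norm at most $C\|n-n^0\|_U$. Delete that part and subtract a null control of $f$ on $(0,T)$. The result lies in $E(t)$ and gives the second claim. ∎

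Next we estimate the wall flux at all frequencies. Put
$$\varepsilon:=|t|(\|h\|_\infty+\|\ell\|_\infty),\qquad\kappa_k:=(1+|k|^2)(1+|\lambda|)^{1/2},\qquad M_k:=\frac{e^{L\sqrt\lambda}}{\cosh(L\mu_k)}.$$
By (1.4), $|M_k|\le C$ on $i\mathbf R$, while $1/M_k$ is holomorphic and bounded by $e^{L|k|}$ on $\mathbf C_+$.

**Lemma 3.7.** *Let $n\in N(t)$, $\phi:=\partial_\perp S_tn|_{\Gamma_t}$ and $q:=e^{(L-\varepsilon)\sqrt\lambda}\hat\phi$. Then $q\in\mathcal H^2$, and almost everywhere on $i\mathbf R$*
$$\|q\|\le C\|\hat n\|, \tag{3.5}$$
$$\big|\big(\hat\phi\cosh(\mu_k(L-th))\big)_k-\hat n_k\big|\le C|t|\kappa_ke^{\varepsilon\operatorname{Re}\mu_k}\|\hat n\|, \tag{3.6}$$
$$|q_k-M_k\hat n_k|\le C\min\{1,|t|\kappa_k\}\|\hat n\|. \tag{3.7}$$

*Proof.* For $\lambda\in i\mathbf R$ the transform $Y$ of $S_tn$ solves
$$\Delta Y+\lambda Y=0,\qquad Y|_{\Gamma_t}=0,\qquad\partial_\perp Y|_{\Sigma_t}=\hat n.$$
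To prove the estimates we may assume by density that $\hat n$, and hence $Y$, is smooth. Testing with $\bar Y$ gives
$$\int_{\Omega_t}|\nabla Y|^2+|\lambda||Y|^2\le\sqrt2\,\|\hat n\|\,\|Y|_{\Sigma_t}\|.$$
Together with $\|Y|_{\Sigma_t}\|^2\le2\|Y\|_{L^2}\|\partial_xY\|_{L^2}$ and Poincaré's inequality this yields
$$(1+|\lambda|)^{1/2}\|Y|_{\Sigma_t}\|\le C\|\hat n\|. \tag{3.8}$$

Let $\mu:=\sqrt{-\lambda}$, $L_-:=L-|t|\|\ell\|_\infty$ and $V:=e^{\mu(L_--x)}Y$. Then $\Delta V+2\mu\partial_xV=0$. On $\Sigma_t$ we have $\partial_\perp V=F-\mu V$ with $|F|\le|\hat n|$ and $|V|\le|Y|$.

Multiply the equation by $\overline{\mu V}$, integrate, and take real parts. The two terms $|\mu|^2\int_{\Sigma_t}|V|^2$ cancel, and by (3.8)
$$\operatorname{Re}\mu\int_{\Omega_t}|\nabla V|^2=\operatorname{Re}\int_{\Sigma_t}F\,\overline{\mu V}\le C\|\hat n\|^2.$$
The multiplier $\partial_x\bar V$ gives the Rellich identity
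$$\int_{\Gamma_t}|\nabla V|^2=4\operatorname{Re}\mu\int_{\Omega_t}|\partial_xV|^2+\int_{\Sigma_t}\big(2\operatorname{Re}(\partial_\perp V\,\partial_x\bar V)-|\nabla V|^2\big).$$
The last integrand is at most $|\partial_\perp V|^2$, so the right-hand side is at most $C\|\hat n\|^2$. On $\Gamma_t$ we have $|\nabla Y|\le e^{-(L-\varepsilon)\operatorname{Re}\mu}|\nabla V|$, which proves (3.5).

Since $n\in N(t)$, the flux $\phi$ vanishes for $s>T$, so $\hat\phi\in\mathcal H^2$. The function $e^{-(L-\varepsilon)\sqrt\lambda}$ is outer. Smirnov's theorem and (3.5) therefore give $q\in\mathcal H^2$.

As in the null-field method [18], apply Green's formula with $\Psi:=\cosh(\mu_k(L-x))e^{-ik\cdot y}$:
$$\int_{\Gamma_t}\hat\phi\,\Psi=\int_{\Sigma_t}(\hat n\Psi-Y\partial_\perp\Psi).$$
On $\Sigma_t$ we have
$$|\Psi-e^{-ik\cdot y}|\le C|t||\mu_k|e^{\varepsilon\operatorname{Re}\mu_k},\qquad|\partial_\perp\Psi|\le C|t|(|\mu_k|^2+|k|)e^{\varepsilon\operatorname{Re}\mu_k}.$$
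With (3.8) this proves (3.6).

If $|t|\kappa_k\ge1$, then (3.7) follows from (3.5). Otherwise both $\cosh(\mu_k(L-th))/\cosh(\mu_kL)$ and $e^{\varepsilon\sqrt\lambda}$ equal $1+O(|t|\kappa_k)$, and (3.7) follows on multiplying (3.6) by $M_k$. ∎

### 3.4 Verification of the hypotheses

We apply Theorem 2.1 with $m_\delta:=p_\delta|_{x=L}\in U$. Hypothesis (H0) follows from Lemma 3.2(i).

**Verification of Hypothesis (H1).** Let $u$ be the state of $w^t$. Choose a smooth $\chi(x)$ equal to $1$ near $0$ and to $0$ near $L$, and put
$$e_t:=\chi(x)\,p_\delta(s,th(y),y).$$
Then $p_\delta-e_t$ vanishes on $\Gamma_t$. Using it as a test function in (3.1) gives
$$\int_0^T\!\!\int_{\Sigma_t}w^tp_\delta+\int_{\Omega_t}u_{\rm in}p_\delta(0)=\int_0^T\!\!\int_{\Omega_t}u(\partial_s+\Delta)e_t+\int_{\Omega_t}u_{\rm in}e_t(0)+\int_0^T\!\!\int_{\Sigma_t}u\,\partial_\perp p_\delta. \tag{3.9}$$
For $t=0$ and the control $v^0$, the right-hand side vanishes.

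Recall that $p_\delta=0$ on $\Gamma_0$ and $\partial_xp_\delta=0$ on $\Sigma_0$. Up to errors $O(t^2)$ in $C^2$ we therefore have
$$p_\delta|_{\Sigma_t}=m_\delta,\qquad\partial_\perp p_\delta|_{\Sigma_t}=t(\ell\partial_x^2p_\delta-\nabla\ell\cdot\nabla_yp_\delta)|_{\Sigma_0},\qquad e_t=t\dot e,$$
where $\dot e:=\chi h\,\partial_xp_\delta|_{\Gamma_0}$. The second integral in (3.9) has derivative $\int_{\Sigma_0}\ell u_{\rm in}p_\delta(0)$ at $t=0$. Integration by parts shows that
$$\int_0^T\!\!\int_{\Omega_0}u^0(\partial_s+\Delta)\dot e+\int_{\Omega_0}u_{\rm in}\dot e(0)=\int_0^T\!\!\int_{\Gamma_0}\dot e\,\partial_xu^0.$$
Subtract from (3.9) its version at $t=0$ and use Lemma 3.2(ii). We obtain
$$2\langle m_\delta,w^t-v^0\rangle=tD_\delta+o(t)+O\big(|t|\,\|w^t-v^0\|_U\big).$$
The last term is $O(|t|^{1/2}\varrho_t)$, so (H1) holds.

**Verification of Hypothesis (H2).** Define
$$\|f\|_Z:=\sum_ke^{(L+1)|k|}\big\|(1+|\lambda|)^{3/8}\hat f_k\big\|_{L^2(i\mathbf R)}.$$
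By Lemma 3.5, $\|m\|_Z<\infty$. On $H^{3/8}(\mathbf R)$ translations are strongly continuous, and multiplication by the indicator of a half-line is bounded [12, Chap. 1, §11]. Dominated convergence in $k$ shows that $f:=m-m_\delta$ satisfies $\|f\|_Z\to0$ as $\delta\searrow0$.

Let $n:=n^0+(w^t-v^0)-z^t\in N(t)$. Since $w^t-v^0$ is supported in $[0,T]$ and $f\perp N(0)$,
$$\langle v^0-m_\delta,w^t-v^0\rangle=\langle f,n\rangle+\langle f,z^t\rangle.$$
With $q$ as in Lemma 3.7, the function $q_k/M_k$ belongs to the Hardy space and vanishes at every $\lambda_{kj}$. It is therefore orthogonal to $\hat f_k$, and (3.7) gives
$$|\langle f,n\rangle|\le C\sum_ke^{L|k|}\int_{i\mathbf R}|\hat f_k|\min\{1,|t|\kappa_k\}\big(\|\hat n^0\|+\|\hat n-\hat n^0\|\big)|d\lambda|.$$
In the term with $\|\hat n^0\|\le C/(1+|\lambda|)$, bound the minimum by $|t|\kappa_k$. In the other term, bound it by $(|t|\kappa_k)^{3/4}$. The Cauchy–Schwarz inequality then yields
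$$|\langle f,n\rangle|\le C\|f\|_Z\big(|t|+|t|^{3/4}\|n-n^0\|_U\big)\le C\|f\|_Z\,\varrho_t.$$
Thus (H2) holds with $\eta_\delta=C\|m-m_\delta\|_Z$.

**Convergence of $D_\delta$.** Extend the time integrals in (3.3) to $(-\infty,T)$ and write $u^0=S_0n^0+\tilde u$. By the proof of Lemma 3.6, $\tilde u=0$ for $s\ge3T/4$. On $\{s\le3T/4\}$, the functions $p_\delta$ converge with all derivatives and decay exponentially as $s\to-\infty$, uniformly in $\delta$. So the contributions of $\tilde u$ and $u_{\rm in}$ converge.

It remains to treat $S_0n^0$. Its trace $\vartheta$ on $\Sigma_0$ satisfies $\hat\vartheta_k=\hat\phi^0_k\sinh(L\mu_k)/\mu_k$. By (3.4), $\|\hat\vartheta\|\le C(1+|\lambda|)^{-3/2}$ on $\mathbf C_+$. Hence the holomorphic functions
$$\Xi_k:=-\mu_k\sinh(L\mu_k)(h\hat\phi^0)_k+\mu_k^2(\ell\hat\vartheta)_k+ik\cdot(\hat\vartheta\nabla\ell)_k$$
are bounded by $Ce^{(L+1)|k|}(1+|\lambda|)^{-1/2}$. Insert the series for $p_\delta=\bar p_\delta$ into (3.3) and use Cauchy's formula. The contribution of $S_0n^0$ becomes
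$$2\sum_{k,j}\bar p_{kj}e^{-\delta\lambda_{kj}}\Xi_k(\lambda_{kj})=\frac1\pi\sum_k\int_{i\mathbf R}\Xi_k\,\overline{(\hat m_\delta)_k}\,|d\lambda|.$$
This converges because $\|m_\delta-m\|_Z\to0$.

Theorem 2.1 now gives Theorem 3.3(a). ∎

## 4 Feasible paths and analyticity

By (2.1), it remains to estimate $a(t)$.

### 4.1 Construction of a feasible path

Theorem 3.3(b) follows from (2.1) and the next lemma.

**Lemma 4.1.** *If $\operatorname{rad}(h)>L$, then $a(t)^2\le Ct^2\log(1/|t|)$.*

*Proof.* Fix $\sigma\in(L,\operatorname{rad}(h))$ and put $H:=\|\ell\|_\infty+\sup_{|\operatorname{Im}y|\le\sigma}|h|$. We prescribe the damped wall flux $\varphi:=e^{-2H|t|\sqrt\lambda}\hat\phi^0$. By (3.4), it is entire in $y$ and
$$\sup_{|\operatorname{Im}y|\le\sigma}|\varphi|\le\frac{Ce^{-(L+2H|t|)\operatorname{Re}\sqrt\lambda}}{1+|\lambda|},\qquad\lambda\in\overline{\mathbf C_+}.$$
Define
$$Y(\lambda,x,y):=\sum_k\Big(\varphi\,\frac{\sinh(\mu_k(x-th))}{\mu_k}\Big)_ke^{ik\cdot y}.$$
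Each term is holomorphic in $\lambda\in\mathbf C_+$ and solves $\Delta Y+\lambda Y=0$.

In the integral defining the $k$-th coefficient, shift the contour by $-i\sigma k/|k|$. This gains a factor $e^{-\sigma|k|}$. For $|x|\le L+|t|\|\ell\|_\infty$, (1.4) gives on the shifted contour
$$|\operatorname{Re}(\mu_k(x-th))|\le(L+H|t|)|k|+(L+2H|t|)\operatorname{Re}\sqrt\lambda.$$
Since $\sigma>L$, the $k$-th term and its gradient are bounded on $\overline{\Omega_t}$ by $Ce^{-c|k|}/(1+|\lambda|)$. Hence $Y$ is the transform of a solution $u\in L^2(\mathbf R;H^1(\Omega_t))$ of the heat equation which vanishes for $s>T$.

We check that $Y=0$ on $\Gamma_t$. For $\lambda\in i\mathbf R\setminus\{0\}$, let $G\in H^1(\mathbf R\times\mathbf T)$ be the single layer potential of $-\Delta-\lambda$ with density $\varphi\,dy$ on $\Gamma_t$. Its Fourier coefficients are
$$G_k(x)=\frac{(\varphi e^{-\mu_k|x-th|})_k}{2\mu_k}.$$
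By the same contour shift, the series
$$G^\pm:=\sum_k\frac{(\varphi e^{\mp\mu_k(x-th)})_k}{2\mu_k}e^{ik\cdot y}$$
converge on $\{|x|<L\}$ to solutions of the Helmholtz equation. They equal $G$ where $\pm x>\varepsilon$. By analyticity, $G=G^+$ above $\Gamma_t$ and $G=G^-$ below it. The two traces of $G$ on $\Gamma_t$ coincide, so $Y=G^--G^+$ vanishes there.

Consequently the real part of $n:=\partial_\perp u|_{\Sigma_t}$ belongs to $N(t)$. For $t=0$ the construction returns $n^0$. Differentiating the terms of $\partial_\perp Y|_{\Sigma_t}$ with respect to $t$ costs at most a factor $C(1+|k|+|\lambda|^{1/2})$ in the bounds above. Therefore
$$\|\hat n(\lambda)-\hat n^0(\lambda)\|\le C\,\frac{\min\{1,|t|(1+|\lambda|)^{1/2}\}}{1+|\lambda|}.$$
Integrate the square over $i\mathbf R$ and apply Lemma 3.6. ∎

### 4.2 Necessity of analyticity

We first expand the optimal wall flux at high frequency.

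**Lemma 4.2.** *There are entire periodic functions $b_0,b_1,\dots$, not all zero, such that for all $J\ge1$ and all real $\lambda\ge1$*
$$\Big\|q^0(\lambda)-\sum_{\nu<J}b_\nu\lambda^{-\nu/2}\Big\|\le C(CJ/\lambda)^{J/2}+Ce^{-2L\sqrt\lambda},$$
*with $C$ independent of $J$. They are constant if $u_{\rm in}$ does not depend on $y$.*

*Proof.* By (3.4), $q^0_k=\sum_jc_{kj}F_{kj}$, where
$$F_{kj}(\lambda)=f_{kj}(\lambda^{-1/2})\,\frac{1-e^{(\lambda_{kj}-\lambda)T/4}}{1+e^{-2L\sqrt{|k|^2+\lambda}}},\qquad f_{kj}(\zeta):=\frac{2\zeta^2}{1-\lambda_{kj}\zeta^2}\exp\Big(\frac{-L|k|^2\zeta}{1+\sqrt{1+|k|^2\zeta^2}}\Big).$$
The function $f_{kj}$ is holomorphic and bounded by $Ce^{L|k|}$ for $|\zeta|\le(2\lambda_{kj})^{-1/2}$. Let $f_{kj\nu}$ be its Taylor coefficients, so that $|f_{kj\nu}|\le Ce^{L|k|}(2\lambda_{kj})^{\nu/2}$. Then
$$\Big|F_{kj}-\sum_{\nu<J}f_{kj\nu}\lambda^{-\nu/2}\Big|\le Ce^{L|k|+T\lambda_{kj}/4}\Big((8\lambda_{kj}/\lambda)^{J/2}+e^{-2L\sqrt\lambda}\Big).$$
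For $\lambda\ge8\lambda_{kj}$ this follows from the Taylor remainder, since the quotient in $F_{kj}$ is $1+O(e^{-2L\sqrt\lambda})$. For $\lambda<8\lambda_{kj}$, estimate the two terms on the left separately, using $|F_{kj}|\le Ce^{T\lambda_{kj}/4}$.

Put $(b_\nu)_k:=\sum_jc_{kj}f_{kj\nu}$. These coefficients have Gaussian decay in $k$, so $b_\nu$ is entire. Summing the last estimate against $|c_{kj}|$ and using $\sup_{x>0}x^{J/2}e^{-Tx/4}\le(CJ)^{J/2}$ gives the stated bound.

Suppose that all $b_\nu$ vanish. The exponential factor in $f_{kj}$ is an invertible power series independent of $j$, so $\sum_jc_{kj}\lambda_{kj}^\nu=0$ for all $k$ and $\nu$. Then $\sum_jc_{kj}e^{\lambda_{kj}r}$, which is holomorphic for $\operatorname{Re}r<3T/4$, vanishes identically. Letting $r\to-\infty$ shows successively that all $c_{kj}$ vanish. This contradicts Lemma 3.5.

If $u_{\rm in}$ does not depend on $y$, then by uniqueness neither does $v^0$. In that case $c_{kj}=0$ for $k\ne0$. ∎

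Let $b$ be the first nonzero $b_\nu$. In the next two lemmas $K:=|k|$ is large and
$$e^{-\sigma_0K}\le|t|\le1/K,\qquad A:=a(t)+|t|. \tag{4.1}$$
For $\lambda\ge K^2$ put $\omega:=\sqrt{\lambda-K^2}$ and
$$\gamma(\lambda):=\omega\exp\Big(L\big(\sqrt{K^2+\lambda}-\sqrt\lambda\big)-\sigma_0K-\varepsilon\sqrt\lambda\Big).$$
The function $L(\sqrt{K^2+\lambda}-\sqrt\lambda)$ is decreasing and equals $\sigma_0K$ at $\lambda=K^2$. This is the origin of the constant $\sigma_0$, and it shows that $0\le\gamma\le\sqrt\lambda$.

**Lemma 4.3.** *Assume (4.1). If $\chi$ is holomorphic on $\mathbf C_+$ and $|\chi|\le|1+\lambda|^{-3}$, then*
$$\Big|\int_{K^2}^\infty\gamma\,(hq^0)_k\,\chi\,d\lambda\Big|\le CK^2A.$$

*Proof.* By Lemma 3.6 there is $n\in N(t)$ with $\|n-n^0\|_U\le CA$. By (H0), $\|n\|_U\le C$. Let $\phi$ and $q$ be as in Lemma 3.7, and set
$$R(\lambda):=e^{L\sqrt{K^2+\lambda}-2\varepsilon\sqrt\lambda}\big(\hat\phi\,e^{-\mu_kth}\big)_k.$$
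This function is holomorphic on $\mathbf C_+\setminus[K^2,\infty)$. By (1.4), $|R|\le e^{(L+\varepsilon)K}\|q(\lambda)\|$ there.

*The imaginary axis.* Here $|e^{L\sqrt{K^2+\lambda}}|=|e^{L\mu_k}|$ and $\operatorname{Re}\mu_k\geq K$. Write
$$e^{\mu_k(L-th)}=2\cosh(\mu_k(L-th))-e^{-\mu_k(L-th)}.$$
Using (3.5), (3.6) and $\varepsilon K\le C$, we find
$$|R|\le2|\hat n_k|+C\big(|t|\kappa_k+e^{-LK}\big)\|\hat n\|.$$
We have $e^{-LK}\le|t|$ and $\|n_k\|_{L^2}\le CA+Ce^{-TK^2/2}\le CA$. Therefore
$$\int_{i\mathbf R}|R\chi|\,|d\lambda|\le CK^2A.$$

*The cut.* On its two sides $\mu_k=\mp i\omega$, so
$$R(\lambda+i0)-R(\lambda-i0)=2i\,e^{\sigma_0K}\,\frac\gamma\omega\,\big(q\sin(\omega th)\big)_k.$$
Apply Cauchy's theorem to $R\chi$ on $\{\operatorname{Re}\lambda>x\}\setminus[K^2,\infty)$, where $R$ is bounded. Then let $x\searrow0$, which is allowed since $q\in\mathcal H^2$. As $|t|e^{\sigma_0K}\ge1$, we obtain
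$$\Big|\int_{K^2}^\infty\gamma\,\Big(q\,\frac{\sin(\omega th)}{\omega t}\Big)_k\chi\,d\lambda\Big|\le CK^2A. \tag{4.2}$$

*Linearisation.* On the cut, $\|q\|\le C$ and $|\sin(\omega th)/(\omega t)-h|\le C|t|\sqrt\lambda$. On $i\mathbf R$, the identity $q_l^0=M_l\hat n^0_l$ and (3.7) give
$$|(h(q-q^0))_k|\le C\|\hat n-\hat n^0\|+C|t|\sum_l|h_{k-l}|\,\kappa_l\,\|\hat n\|.$$
Since $h$ is smooth, $(h(q-q^0))_k/(1+\lambda)$ has Hardy norm at most $CK^2A$. Hence $|(h(q-q^0))_k|\le CK^2A\sqrt\lambda$ on the cut.

Replacing the Fourier coefficient in (4.2) by $(hq^0)_k$ thus changes the integral by at most $CK^2A\int_1^\infty\lambda^{-2}d\lambda$. ∎

**Lemma 4.4.** *For every $\eta>0$ there is $C_\eta$ such that, under (4.1),*
$$|(bh)_k|\le C_\eta\,e^{\eta|k|}\big(a(t)+|t|\big).$$

*Proof.* Put $J:=\lceil K/\sqrt{\log K}\rceil$, $\xi:=K/\sqrt\lambda$ and
$$P(\xi):=\sum_{\nu<J}(hb_\nu)_kK^{-\nu}\xi^\nu.$$
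Let $|P|_1$ be the sum of the moduli of its coefficients. We may assume $|P|_1\neq0$.

For large $K$ we have $(CJ/K^2)^{J/2}\le e^{-K\sqrt{\log K}/2}$. So Lemma 4.2 gives $|(hq^0)_k-P(\xi)|\le C|t|$ for $\lambda\ge K^2$.

Let $P^*$ be the polynomial with the conjugate coefficients. Since $\operatorname{Re}\xi\ge0$ on $\mathbf C_+$, we have $|\xi|^\nu\le|1+\xi|^J$ for $\nu<J$. Hence
$$\chi:=\frac{P^*(\xi)}{|P|_1(1+\xi)^J(1+\lambda)^3}$$
is admissible in Lemma 4.3, and we obtain
$$\int_{K^2}^\infty\frac{\gamma\,|P(\xi)|^2}{(1+\xi)^J(1+\lambda)^3}\,d\lambda\le CK^2A\,|P|_1.$$
The integrand is nonnegative. Fix a compact interval $I\subset(0,1)$ so close to $1$ that $\gamma\ge c_\eta e^{-\eta K/2}$ for $\xi\in I$. Then
$$\int_I|P|^2d\xi\le C_\eta K^{6}2^Je^{\eta K/2}A\,|P|_1.$$
Expansion in the Legendre polynomials of $I$ gives $|P|_1^2\le C_I^J\int_I|P|^2d\xi$. As $J=o(K)$, we conclude that $|P|_1\le e^{\eta K/2+o(K)}A$. Finally, $|(hb_\nu)_k|\le K^\nu|P|_1$ for each fixed $\nu$ and large $K$. ∎

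**Proof of Theorem 3.3(c).** By (2.1), the hypothesis gives $a(t)\le Ct^{\alpha/2}$ for small $t>0$. Lemma 4.4 with $t=e^{-\sigma_0|k|}$ yields $\operatorname{rad}(bh)\ge\alpha\sigma_0/2$. In particular $bh$ is real analytic.

As $h$ is smooth, at each point the Taylor series of $b$ divides that of $bh$ in the ring of formal power series. It then does so in the ring of convergent series, because the former ring is faithfully flat over the latter [13, Chap. III]. The analytic quotient equals $h$ outside the nowhere dense zero set of $b$, hence everywhere by continuity. ∎

### 4.3 Localised deformations

Part (c) already excludes a finite derivative along a localised deformation. To obtain the full limit we add a quasi-analyticity argument of Bernstein type.

**Proof of Theorem 3.3(d).** We may assume $\alpha\le1$. If the claim fails, then (2.1) gives $a(t)\le C|t|^{\alpha/2}$ along a null sequence, to which we restrict $t$. Put
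$$\psi:=bh,\qquad K_t:=\sigma_0^{-1}\log(1/|t|),\qquad c_0:=\alpha\sigma_0/4.$$
For every fixed $\Lambda>1$, Lemma 4.4 with $\eta=c_0/(2\Lambda)$ shows that for small $t$
$$\sum_{K_t\le|k|\le\Lambda K_t}|\psi_k|\le e^{-c_0K_t}. \tag{4.3}$$

Regard $\psi\not\equiv0$ as a periodic function on $\mathbf R^{d-1}$. It vanishes on some ball $B(y_0,\rho)$, and we take $\rho$ maximal. Let $\beta\in(0,\rho/2)$ be fixed below, and choose $\Lambda>\max\{1,c_0,8c_0/\beta^2\}$. Define
$$Q_t(y):=\sum_{|k|<K_t}e^{-|k|^2/(\Lambda K_t)}\psi_ke^{ik\cdot y}.$$
Then $Q_t\to\psi$ uniformly on $\mathbf R^{d-1}$, and $|Q_t(y)|\le Ce^{K_t|\operatorname{Im}y|}$ for complex $y$.

By (4.3), $Q_t$ differs from $e^{\Delta/(\Lambda K_t)}\psi$ by at most $Ce^{-c_0K_t}$ on $\mathbf R^{d-1}$. By the Gaussian decay of the heat kernel, the latter function is at most $Ce^{-\Lambda K_t\beta^2/8}$ in modulus on $B(y_0,\rho-\beta)$. Hence $|Q_t|\le Ce^{-c_0K_t}$ on that ball.

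For a unit vector $\theta$, apply the two-constants theorem to $z\mapsto Q_t(y_0+z\theta)$ on the disc $\{|z|<2\rho\}$ slit along $[-\rho+\beta,\rho-\beta]$. For real $z$ with $|z|\le\rho+\beta$ it gives
$$\log|Q_t(y_0+z\theta)|\le C-c_0K_t(1-\varpi_\beta)+2\rho K_t\varpi_\beta.$$
Here $\varpi_\beta$ is the largest harmonic measure of the outer circle seen from these points. It does not depend on $\Lambda$ and tends to $0$ as $\beta\to0$.

Fix $\beta$ so small that the coefficient of $K_t$ is negative. Letting $t\to0$ shows that $\psi=0$ on $B(y_0,\rho+\beta)$, which contradicts the maximality of $\rho$. ∎

## Conclusion

For the null control cost of the heat equation on a slab, the Lagrangian formula for the shape derivative holds exactly when a feasible path of order $o(t^{1/2})$ exists. Such paths exist for all smooth deformations of the controlled face and sufficiently analytic deformations of the wall. They never exist when the deformation of the wall is not analytic.

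Two questions remain open. We have not determined the optimal constants in (1.3). Our proofs also use separation of variables in the reference domain, and we do not know the answer for a curved reference domain.
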